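\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}

\begin{document}
\begin{frontmatter}
\title{Dependent Censoring Based on Squared Laguerre Expansions:\\
A Sharp Identifiability Threshold and Efficient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under dependent censoring, survival functions can be recovered only if the model is sufficiently restricted. We study the Extended Generalized Marshall--Olkin (EGMO) model with squared Laguerre densities, of orders $m,p\ge2$ for the two dependent shocks and $d$ for the common shock. Fradi, Helali and Bousselmi stated identifiability and asymptotic normality at all fixed orders, under a nonsingularity assumption. We prove that almost every parameter is identified up to sign if and only if $(m-4)(p-4)<8$, whatever $d$, and we find the generic rank of the Fisher information at all orders. Below the threshold, the exact maximum likelihood estimator is asymptotically normal and efficient for almost every parameter, with no further assumption. From the threshold on, even the marginal survival functions are unidentified, and we obtain efficient estimators of their sharp bounds.
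\end{abstract}

\begin{keyword}
Dependent censoring \sep EGMO models \sep Identifiability \sep Laguerre polynomials \sep Maximum likelihood estimation
\end{keyword}
\end{frontmatter}

\section{Introduction}

In a right-censored study, one records the smaller of a survival time and a censoring time, and which of the two came first. If the two times may be dependent, such data do not determine the survival distribution (\cite{Tsi}), and in general only bounds are available (\cite{Pet}). Parametric restrictions can restore identification. This has been shown for parametric copulas and margins (\cite{CVK}), and for a parametric copula with a Laguerre-enriched margin (\cite{DVV}).

Common-shock models also allow failure and censoring to occur together. The Generalized Marshall--Olkin model uses three independent shocks (\cite{EH}), and the EGMO model lets two of them be dependent (\cite{PK}). Bernstein polynomial estimators for the censored EGMO model were developed in \cite{Hel}. More recently, \cite{CG} gave sufficient conditions for identifiability when the dependent shocks follow a parametric copula, and \cite{GHW} found the identified set for max-stable common-shock models.

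Squared orthogonal expansions offer an alternative to choosing a copula family (\cite{GN}; \cite{KVK}; \cite{VKK}). Fradi, Helali and Bousselmi \cite{FHB} brought them to the EGMO model. Their parameter lies on a product of two spheres, and they implement the method with the Laguerre basis. Their main result (\cite[Proposition~3]{FHB}) states that, for fixed orders $(m,p,d)$, the parameter is identified and its estimator is asymptotically normal. It assumes the nonsingularity conditions of \cite{Whi}, which are not verified there. To our knowledge, the orders at which this model is identifiable have not been determined.

In this paper, we determine them. The answer depends only on the sign of
\begin{equation}\label{kappa}
\kappa=(m-4)(p-4)-8 .
\end{equation}
Almost every parameter is identified up to sign when $\kappa<0$, and almost none is when $\kappa\ge0$ (Theorem~\ref{thm:id}). Hence raising both orders destroys identification, contrary to the expectation expressed in \cite[Section~3]{FHB}. When $\kappa=0$, identification fails although the Fisher information is nonsingular.

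We then prove limit theorems at all orders, with no nonsingularity assumption (Theorem~\ref{thm:as}). They concern the exact likelihood, which is explicit, in place of the kernel plug-in criterion of \cite{FHB}. This change is necessary: the nonsingularity assumption for that criterion fails at every parameter once $(m-2)(p-2)>2$ (Proposition~\ref{prop:plug}).

Several general ideas are borrowed. The common shock is removed by the cancellation used in \cite{CG}. Deducing generic uniqueness from a quadratic form of corank one follows Connelly's stress criterion (\cite{Con}) and the theory of weakly defective varieties (\cite{CC}). Degree modulo two was used to disprove uniqueness in \cite{GHT}, and likelihood inference on identified sets through a reduced parameter appears in \cite{CCT}. The main new step is Proposition~\ref{prop:rank}, which computes the rank and constructs the quadratic form for all orders.

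Section~\ref{s2} introduces the model, and Section~\ref{s3} recalls the law of the observations. Section~\ref{s4} reduces the likelihood to a quadratic map. Section~\ref{s5} states the main results and Section~\ref{s6} illustrates them. Section~\ref{s7} concludes, and all proofs are in Section~\ref{s8}.

\section{Model description and notations}\label{s2}

Let $(X_1,X_2)$ be positive random times with density $f_{1,2}$ and joint survival function $\Fb_{1,2}$. Let $X_3$ be an independent positive time with density $f_3$ and survival function $\Fb_3$. The survival and censoring times are
\[
T=\min(X_1,X_3),\qquad C=\min(X_2,X_3),
\]
and we observe $n$ independent copies $(Y_i,\delta_i)$ of $Y=\min(T,C)$ and $\delta=\mathbf 1_{\{T\le C\}}$.

We write $\R_j[t]$ for the real polynomials of degree at most $j$, and $\cP_{i,j}$ for those of degree at most $i$ in $x$ and $j$ in $y$. The unit sphere of $\R^M$ is $\cS^{M-1}$. The Laguerre polynomials $L_0=1,L_1,\dots$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$.

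\begin{defi}
A property holds for \emph{generic} values of a parameter if it holds outside a closed, nowhere dense, semialgebraic set. Such a set has measure zero.
\end{defi}

\section{Dependence properties}\label{s3}

The joint survival function of $(T,C)$ and the survival function of $Y$ are
\[
\Fb_{T,C}(t,s)=\Fb_{1,2}(t,s)\Fb_3(\max(t,s)),\qquad \overline H(t)=\Fb_{1,2}(t,t)\Fb_3(t).
\]
The margins are $\Fb_T(t)=\Fb_{T,C}(t,0)$ and $\Fb_C(t)=\Fb_{T,C}(0,t)$. As in \cite{Hel,FHB}, the density of $(Y,\delta)$ is
\begin{equation}\label{sub}
f(t,0)=\Fb_3(t)\int_t^\infty f_{1,2}(u,t)\,du,\qquad
f(t,1)=\Fb_3(t)\int_t^\infty f_{1,2}(t,u)\,du+f_3(t)\Fb_{1,2}(t,t).
\end{equation}
Since $f(t,0)+f(t,1)=-\overline H{}'(t)$, knowing the law of $(Y,\delta)$ is the same as knowing $f(\cdot,0)$ and $\overline H$.

\section{Likelihood decomposition}\label{s4}

\subsection{Decomposition of the shock densities}

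Fix $m,p\ge2$ and $d\ge1$. (If $m=1$ or $p=1$, the three shocks below are independent.) Put
\[
a=m-1,\qquad b=p-1,\qquad N=a+b,\qquad \cP=\cP_{a,b},
\]
so that $\kappa=mp-4N$. For $\theta=(V,W)\in\Theta=\cS^{mp-1}\times\cS^{d-1}$, let
\[
P(x,y)=\sum_{i=1}^m\sum_{j=1}^p v_{i,j}L_{i-1}(x)L_{j-1}(y),\qquad Q(t)=\sum_{l=1}^d w_lL_{l-1}(t).
\]
The model is
\[
f_{1,2}(x,y)=P(x,y)^2e^{-x-y},\qquad f_3(t)=Q(t)^2e^{-t}.
\]
This is the Laguerre model of \cite{FHB}, with the basis numbered from the constant polynomial. We identify $V$ with $P$ and $W$ with $Q$.

For a polynomial $F(x,y)$, define $\cA F=(\cA^+F,\cA^-F)$ by
\[
\cA^+F(t)=\int_0^\infty F(t+s,t)e^{-s}ds,\qquad \cA^-F(t)=\int_0^\infty F(t,t+s)e^{-s}ds .
\]
On polynomials, $1-\partial$ is invertible and $(1-\partial)^{-1}g(t)=\int_0^\infty g(t+s)e^{-s}ds$. We set
\[
\Psi(P)=\cA(P^2)=(A,B),\qquad G=(1-\partial_x)^{-1}(1-\partial_y)^{-1}P^2,
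\]
\[
S(t)=G(t,t),\qquad R=(1-\partial_t)^{-1}Q^2 .
\]
Then $\Fb_{1,2}(x,y)=e^{-x-y}G(x,y)$ and $\Fb_3(t)=e^{-t}R(t)$. Moreover $A+B=2S-S'$, so $S$ is a linear function of $(A,B)$, and $S(0)=\|V\|^2$.

\begin{lem}\label{lem:dim}
The space $\cA(\cP_{2a,2b})\subset\R_{2N}[t]^2$ has dimension $4N$. Hence $\Psi$ maps $\cS^{mp-1}$ into the affine space $\cE=\{(A,B)\in\cA(\cP_{2a,2b}):S(0)=1\}$, of dimension $4N-1$.
\end{lem}

\subsection{Exact log-likelihood}

By (\ref{sub}),
\begin{equation}\label{dens}
f_\theta(t,0)=e^{-3t}RA,\qquad f_\theta(t,1)=e^{-3t}(RB+Q^2S),\qquad \overline H(t)=e^{-3t}RS .
\end{equation}
The log-likelihood $\mathcal L_n(\theta)=n^{-1}\sum_{i=1}^n\log f_\theta(Y_i,\delta_i)$ is thus explicit. It depends on $\theta$ only through $\xi=(\Psi(P),W)$.

\begin{defi}
The parameter $\theta$ is \emph{regular} if $A$ and $S$ are coprime of degree $2N$, $A$ and $B$ have no real zero, and $Q$ has degree $d-1$. The \emph{identified set} $\cI(\theta)$ consists of all $\tilde\theta\in\Theta$ that give $(Y,\delta)$ the same law as $\theta$.
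\end{defi}

\begin{lem}\label{lem:shock}
A generic $\theta$ is regular. If $\theta$ is regular, then
\[
\cI(\theta)=\{(\tilde P,\tilde Q)\in\Theta:\ \Psi(\tilde P)=\Psi(P),\ \tilde Q=\pm Q\},
\]
and the map $((A,B),W)\mapsto(RA,RS)$ on $\cE\times\cS^{d-1}$ has injective differential at $\xi$.
\end{lem}

The common shock can therefore be separated at every order $d$. What remains is the quadratic map $\Psi$, whose differential at $P$ is $U\mapsto2\cA(PU)$.

\begin{prop}[Maximal rank]\label{prop:rank}
There is $P\in\cP$ such that $U\mapsto\cA(PU)$ has rank $\min(mp,4N)$ on $\cP$. If $mp<4N$, this $P$ can be chosen together with a linear form $\ell$ on $\R_{2N}[t]^2$ such that the bilinear form $(U,\tilde U)\mapsto\ell(\cA(U\tilde U))$ on $\cP$ has kernel exactly $\R P$.
\end{prop}

The proof dilates $P$, so that only its behavior near the diagonal matters. When $m,p\ge5$, the derivatives of order at most three across the diagonal account for rank $4N-8$. The remaining rank, at most eight, comes from a pairing over the zeros of $P(t,t)$.

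\section{Estimation and asymptotic properties}\label{s5}

\subsection{Identifiability}

Let $I(\theta)$ be the Fisher information on the tangent space $T_\theta\Theta$, which has dimension $mp+d-2$. Put
\[
\nu=\min\{mp,\,4(m+p-2)\}+d-2 .
\]
We call $\{(\pm V,\pm W)\}$ a \emph{sign class}. Its four members define the same shock densities.

\begin{thm}[Sharp threshold]\label{thm:id}
Let $m,p\ge2$ and $d\ge1$. For generic $\theta$, the information $I(\theta)$ has rank $\nu$, and the following hold.
\begin{enumerate}
\item[(i)] If $\kappa<0$, then $I(\theta)$ is nonsingular and $\cI(\theta)$ is the sign class of $\theta$.
\item[(ii)] If $\kappa=0$, then $I(\theta)$ is nonsingular, but $\cI(\theta)$ consists of a finite, even number of sign classes.
\item[(iii)] If $\kappa>0$, then $\cI(\theta)$ is a compact smooth manifold of dimension $\kappa$.
\item[(iv)] If $\kappa\ge0$, then for all but finitely many $t\ge0$, neither $\Fb_T(t)$ nor $\Fb_C(t)$ is constant on $\cI(\theta)$.
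\end{enumerate}
\end{thm}

\subsection{Asymptotic properties}

Let $\hat\theta_n$ be a measurable maximizer of $\mathcal L_n$ over $\Theta$. For $t\ge0$, let $\beta_t(\theta)\in\R^2$ consist of the minimum and the maximum of $\Fb_T(t)$ over $\cI(\theta)$. These are the sharp bounds on $\Fb_T(t)$ within the model. An estimator is called \emph{efficient} if it is asymptotically linear with the efficient influence function, so that it attains the bound of the convolution theorem (\cite[Chapter~8]{vdV}).

\begin{thm}[Consistency, normality and efficiency]\label{thm:as}
Let $m,p\ge2$ and $d\ge1$, and let the data be generated by a generic $\theta$.
\begin{enumerate}
\item[(i)] At all orders, $\operatorname{dist}(\hat\theta_n,\cI(\theta))\to0$ almost surely, and
\[
2n\{\mathcal L_n(\hat\theta_n)-\mathcal L_n(\theta)\}\xrightarrow{\ \mathcal L\ }\chi^2_\nu .
\]
\item[(ii)] Let $\kappa<0$, and take for $\hat\theta_n$ the member of its sign class nearest to $\theta$. Then $\hat\theta_n\to\theta$ almost surely, $\hat\theta_n$ is efficient, and
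\[
\sqrt n(\hat\theta_n-\theta)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,I(\theta)^{-1}\big),
\]
a Gaussian law carried by $T_\theta\Theta$. The process $\sqrt n\{\Fb_{T,C}(\cdot\,;\hat\theta_n)-\Fb_{T,C}(\cdot\,;\theta)\}$ converges to a centered Gaussian process in $\ell^\infty([0,\infty)^2)$.
\item[(iii)] Let $\kappa\ge0$ and fix $t$; the exceptional set of parameters may now depend on $t$. Then $\beta_t(\hat\theta_n)$ is efficient for $\beta_t(\theta)$, and $\sqrt n\{\beta_t(\hat\theta_n)-\beta_t(\theta)\}$ has a centered Gaussian limit. The same holds for the bounds on $\Fb_C(t)$.
\end{enumerate}
\end{thm}

The likelihood is constant on $\cI(\theta)$. By (i), the likelihood ratio region calibrated by $\chi^2_\nu$ therefore covers the whole identified set with asymptotically exact level, on both sides of the threshold.

\subsection{The kernel plug-in criterion}

With a kernel estimator $\tilde f_{Y,n}$ of the density of $Y$, the criterion of \cite{FHB} is
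\[
\widetilde{\mathcal L}_n(\theta)=\frac1n\sum_{i=1}^n\Big[\delta_i\log\{\tilde f_{Y,n}(Y_i)-f_\theta(Y_i,0)\}+(1-\delta_i)\log f_\theta(Y_i,0)\Big].
\]
It depends on $V$ only through $A$, and so discards the information in $B$.

\begin{prop}\label{prop:plug}
Let $(m-2)(p-2)>2$. The second-moment matrix of the scores of $\widetilde{\mathcal L}_n$ is singular wherever it is defined. For generic $V$, there is $c>0$ with the following property: for every sample, if $\widetilde{\mathcal L}_n$ has a maximizer, it has one whose first component is at distance at least $c$ from both $V$ and $-V$.
\end{prop}

Thus assumption $(\mathbf H_2)$(b) of \cite{FHB} cannot hold at these orders, which include $m=p=4$.

\section{Examples}\label{s6}

\subsection{Choice of the orders}

Table~\ref{tab} lists the three regimes. The simulations of \cite{FHB} use $m,p\le6$. All pairs with $2\le m,p\le6$ are generically identifiable from the exact likelihood, while $m=p=7$ is not. One order can be arbitrarily large provided the other is at most four.

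\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\min(m,p)$ & Identified & Finitely many solutions & A continuum of solutions\\ \hline
$2,3,4$ & always & never & never\\
$5$ & $\max(m,p)\le11$ & $\max(m,p)=12$ & $\max(m,p)\ge13$\\
$6$ & $\max(m,p)\le7$ & $\max(m,p)=8$ & $\max(m,p)\ge9$\\
$\ge7$ & never & never & always\\ \hline
\end{tabular}
\caption{The identified set of a generic parameter, up to signs, for any $d$.}\label{tab}
\end{table}

\subsection{An exceptional parameter}

For $d\ge2$, the word generic cannot be dropped from Theorem~\ref{thm:id}(i). Let $Q_1\ne\pm Q_2$ have degree at most one and unit norm. The parameters $(P,Q)=(Q_1(x),Q_2)$ and $(Q_2(x),Q_1)$ both give independent shocks, and they differ by exchanging $X_1$ and $X_3$. This exchange leaves $(Y,\delta)$ unchanged but changes $\Fb_C$.

\section{Concluding remarks}\label{s7}

The squared Laguerre EGMO model is generically identifiable exactly when $(m-4)(p-4)<8$, and likelihood inference is available on both sides of this threshold. The same threshold applies to two competing risks without a common shock, since the observed law is then equivalent to $\Psi(P)$. Our results concern the Laguerre basis, a correctly specified model and a global maximizer. They do not cover other bases or the convergence of a particular optimization algorithm.

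\section{Appendix}\label{s8}

We use the following facts on semialgebraic sets (\cite{vdD}). First-order formulas involving semialgebraic sets define semialgebraic sets. A semialgebraic set with empty interior has a nowhere dense semialgebraic closure. A semialgebraic relation admits a semialgebraic selection. A semialgebraic map is $C^1$ outside a nowhere dense semialgebraic set.

In particular, a semialgebraic property is generic as soon as the set where it fails has empty interior. For properties invariant under scaling, we may work on $\cP$ in place of $\cS^{mp-1}$.

\subsection*{Appendix A. Proof of Lemma \ref{lem:dim}}

The map $F\mapsto G=(1-\partial_x)^{-1}(1-\partial_y)^{-1}F$ is an automorphism of $\cP_{2a,2b}$. On the diagonal, $\cA^+F=G-G_y$ and $\cA^-F=G-G_x$. Their sum is $2S-S'$, where $S(t)=G(t,t)$, and it vanishes only if $S=0$. Hence $\cA F=0$ if and only if $G$, $G_x$ and $G_y$ vanish on the diagonal, that is, $(x-y)^2$ divides $G$. The rank of $\cA$ is therefore $(2a+1)(2b+1)-(2a-1)(2b-1)=4N$. \qed

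\subsection*{Appendix B. Proof of Lemma \ref{lem:shock}}

Call $P\in\cP$ \emph{admissible} if $D(t)=P(t,t)$ is monic with $N$ distinct real zeros $t_i$, and $\mu_i=P_x(t_i,t_i)/D'(t_i)$ lies in $(0,1)$ for all $i$. Then $P_y(t_i,t_i)=(1-\mu_i)D'(t_i)$.

Any distinct real $t_i$, and any $\mu_i\in(0,1)$ with $\sum_i\mu_i=a$, arise in this way. Indeed, restriction to the diagonal maps $\cP_{i,j}$ onto $\R_{i+j}[t]$. Choose $P$ with $P(t,t)=D=\prod_i(t-t_i)$. The polynomials $P_x(t,t)$ and $\sum_i\mu_iD(t)/(t-t_i)$ both have leading term $at^{N-1}$. Adding to $P$ a suitable element of $(x-y)\cP_{a-1,b-1}$ makes them equal without changing $D$.

\medskip\noindent\underline{Genericity}.
The coefficient of $t^{2N}$ in each of $A$, $B$ and $S$ is the square of the coefficient of $x^ay^b$ in $P$. If $A(t_0)=0$ for a real $t_0$, then $y-t_0$ divides $P$. Such $P$ form a set of dimension at most $1+m(p-1)<mp$. The same argument applies to $B$.

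The resultant of $A$ and $S$ is a polynomial in $P$, so it remains to find one coprime pair of degree $2N$. Take $P$ admissible, and form $A$ and $S$ for $P(\eps x,\eps y)$. Evaluate them at $t_i/\eps+\tau$ and divide by $\eps^2D'(t_i)^2$. With independent standard exponential variables $\zeta,\zeta'$, their limits as $\eps\to0$ are
\begin{align*}
\mathbb E(\tau+\mu_i\zeta)^2&=(\tau+\mu_i)^2+\mu_i^2,\\
\mathbb E(\tau+\mu_i\zeta+(1-\mu_i)\zeta')^2&=(\tau+1)^2+\mu_i^2+(1-\mu_i)^2 .
\end{align*}
The zeros of these quadratics have real parts $-\mu_i$ and $-1$, which differ. For small $\eps$, Hurwitz's theorem locates all $2N$ zeros of $A$ and of $S$ in this way, and none is shared.

\medskip\noindent\underline{Separation of the common shock}.
By (\ref{dens}), $\tilde\theta\in\cI(\theta)$ if and only if $\tilde R\tilde A=RA$ and $\tilde R\tilde S=RS$. These equations give $\tilde AS=A\tilde S$, so $S$ divides $\tilde S$. As $\deg\tilde S\le2N$ and $\tilde S(0)=S(0)=1$, we get $\tilde S=S$. Then $\tilde A=A$, $\tilde B=B$ and $\tilde R=R$, whence $\tilde Q^2=R-R'=Q^2$. The converse is clear.

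Now suppose that $(RA,RS)$ has zero derivative along a tangent vector $((\dot A,\dot B),\dot Q)$. Then $\dot AS=A\dot S$, so $S$ divides $\dot S$. Since $\deg\dot S\le2N$ and $\dot S(0)=0$, we get $\dot S=0$. It follows that $\dot A=\dot B=\dot R=0$ and $Q\dot Q=0$. \qed

\subsection*{Appendix C. Proof of Proposition \ref{prop:rank}}

By symmetry, assume $a\le b$. Put $k=(a-3)(b-3)$ if $a\ge4$, and $k=0$ otherwise. Then $mp<4N$ if and only if $k<8$. If $a\ge4$, we also have $mp-k=4N-8$.

For $\eps>0$, define $\cA_\eps$ like $\cA$, with $t+\eps s$ in place of $t+s$. Since $\cA\{F(\eps\,\cdot,\eps\,\cdot)\}(t)=\cA_\eps F(\eps t)$, it suffices to prove the proposition for $\cA_\eps$, for a single $\eps>0$.

\medskip\noindent\underline{Step 1: coordinates near the diagonal}.
Let $\mathcal G$ be the space of polynomials $g(t,z)=\sum_{j=0}^ag_j(t)z^j$ with $\deg g_j\le N-2j$. Its dimension is $mp$. Choose linear right inverses $E_j$ of the restrictions $\cP_{a-j,b-j}\to\R_{N-2j}[t]$, and put
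\[
\iota_\eps g=\sum_{j=0}^a\eps^{-j}(x-y)^jE_jg_j .
\]
Looking at the first nonzero $g_j$ shows that $\iota_\eps:\mathcal G\to\cP$ is injective, hence bijective.

For $U=\iota_\eps g$, the functions $U(t+\eps s,t)$ and $U(t,t+\eps s)$ are polynomials in $(\eps,t,s)$. At $\eps=0$ they equal $g(t,s)$ and $g(t,-s)$. Let $u_j^+(t)$ and $u_j^-(t)$ be their coefficients in the orthonormal basis $(-1)^jL_j(s)$. The identity $\int_0^\infty e^{us}(-1)^jL_j(s)e^{-s}ds=u^j(1-u)^{-j-1}$ gives
\begin{equation}\label{coef}
u_j^+=(\eps\partial_x)^j(1-\eps\partial_x)^{-j-1}U\big|_{x=y=t},
\end{equation}
and the same formula for $u_j^-$ with $\partial_y$. In particular, $\deg u_j^\pm\le N-j$. We can thus define, for $\eps\ge0$,
\[
J_\eps:\mathcal G\to Z=(\R_N[t]\times\R_{N-1}[t])^2,\qquad J_\eps g=(u_0^+,u_1^+,u_0^-,u_1^-).
\]

\medskip\noindent\underline{Step 2: the kernel of $J_\eps$}.
At $\eps=0$, we have $u_j^\pm=(\pm\partial_z)^j(1\mp\partial_z)^{-j-1}g|_{z=0}$. The operator $\partial_z$ is nilpotent on $\mathcal G$. We may therefore write $g=(1-\partial_z^2)^2\gamma$ for a unique $\gamma=\sum_j\gamma_j(t)z^j/j!\in\mathcal G$. This gives
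\begin{equation}\label{gam}
\begin{gathered}
u_0^\pm=\gamma_0\pm\gamma_1-\gamma_2\mp\gamma_3,\qquad u_1^\pm=\pm\gamma_1+2\gamma_2\pm\gamma_3,\\
u_2^\pm=\gamma_2\pm3\gamma_3+4\sum_{j\ge4}(\pm1)^j\gamma_j .
\end{gathered}
\end{equation}
Hence $\ker J_0=\{\gamma_0=\gamma_1=\gamma_2=\gamma_3=0\}$, which has dimension $k$. If $a\ge4$, the map $g\mapsto(u_2^+,u_2^-)$ sends $\ker J_0$ onto
\[
\mathcal H=\big\{(h^+,h^-)\in\R_{N-8}[t]^2:\ h^+=h^-\text{ if }a=4,\quad \deg(h^+-h^-)\le N-10\text{ if }a\ge5\big\}.
\]
For $a\in\{4,5\}$, we have $\dim\mathcal H=k$. Note that $0<k<8$ forces $a\in\{4,5\}$.

For $\eps>0$ and $a\ge4$, consider the polynomials
\[
U=(1-\eps\partial_x)^2(1-\eps\partial_y)^2\{(x-y)^4F\},\qquad F\in\cP_{a-4,b-4}.
\]
By (\ref{coef}), their $u_0^\pm$ and $u_1^\pm$ are obtained by applying differential operators of order three to $(x-y)^4F$ and restricting to the diagonal. They therefore vanish, so $\dim\ker J_\eps\ge k$. By semicontinuity of the rank, $J_\eps$ has constant rank $mp-k$ for small $\eps\ge0$; this also holds when $k=0$. Its kernel thus has a basis depending continuously on $\eps$.

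\medskip\noindent\underline{Step 3: expansion of the differential}.
Fix an admissible $P$, as in Appendix B. By (\ref{coef}), the coefficients of $P(t+\eps s,t)$ and $P(t,t+\eps s)$ have the form $\eps^j\alpha_j^\pm$, where $\alpha_j^\pm\in\R_{N-j}[t]$ depends polynomially on $\eps$. At $\eps=0$, $\alpha_j^+=\partial_x^jP(t,t)$ and $\alpha_j^-=\partial_y^jP(t,t)$. Parseval's identity gives
\begin{equation}\label{pars}
\cA_\eps^\pm(PU)=\sum_{j\ge0}\eps^j\alpha_j^\pm u_j^\pm .
\end{equation}

The maps $(v_0,v_1)\mapsto\alpha_0^\pm v_0+\alpha_1^\pm v_1$ go from $\R_N[t]\times\R_{N-1}[t]$ to $\R_{2N}[t]$, and both spaces have dimension $2N+1$. At $\eps=0$ they are injective, because $\alpha_0^\pm=D$ vanishes at the $N$ points $t_i$ and $\alpha_1^\pm$ does not. For small $\eps$, they therefore have inverses $(\pi_0^\pm,\pi_1^\pm)$ depending smoothly on $\eps$. At $\eps=0$,
\begin{equation}\label{pi}
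\pi_1^+\phi(t_i)=\frac{\phi(t_i)}{\mu_iD'(t_i)},\qquad \pi_1^-\phi(t_i)=\frac{\phi(t_i)}{(1-\mu_i)D'(t_i)} .
\end{equation}
Define the isomorphism $\Pi_\eps:\R_{2N}[t]^2\to Z$ by
\[
\Pi_\eps(\phi^+,\phi^-)=(\pi_0^+\phi^+,\ \eps^{-1}\pi_1^+\phi^+,\ \pi_0^-\phi^-,\ \eps^{-1}\pi_1^-\phi^-),
\]
and let $M_\eps g=\Pi_\eps\cA_\eps(P\,\iota_\eps g)$. By (\ref{pars}),
\begin{equation}\label{M}
M_\eps=J_\eps+\eps K+O(\eps^2),\qquad
Kg=\big(0,\ \pi_1^+(\alpha_2^+u_2^+),\ 0,\ \pi_1^-(\alpha_2^-u_2^-)\big)\big|_{\eps=0}.
\end{equation}

Next, let $\mathcal R=\{(r^+,r^-)\in\R_4[t]^2:\deg(r^++r^-)\le2\}$, a space of dimension $8$. For $r\in\mathcal R$, define a linear form on $Z$ by
\[
\lambda_r(v_0^+,v_1^+,v_0^-,v_1^-)=\sum_{i=1}^N\frac1{D'(t_i)}\Big\{r^+v_1^++r^-v_1^--\tfrac12(r^+-r^-)(v_0^+-v_0^-)\Big\}(t_i).
\]
At $J_0g$, by (\ref{gam}), the expression in braces is $2(r^++r^-)\gamma_2+2(r^+-r^-)\gamma_3$, which has degree at most $N-2$. By Lagrange interpolation, $\sum_i\phi(t_i)/D'(t_i)=0$ for every $\phi\in\R_{N-2}[t]$. Hence $\lambda_r$ annihilates $\im J_0$.

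For $a\ge4$, $g\in\ker J_0$ and $h=(u_2^+,u_2^-)$, formula (\ref{pi}) gives $\lambda_r(Kg)=\Gamma_P(r,h)$, where
\[
\Gamma_P(r,h)=\sum_{i=1}^N\frac1{D'(t_i)^2}\left\{\frac{P_{xx}(t_i,t_i)}{\mu_i}(r^+h^+)(t_i)+\frac{P_{yy}(t_i,t_i)}{1-\mu_i}(r^-h^-)(t_i)\right\}.
\]

\medskip\noindent\underline{Step 4: choice of $P$ when $a\ge4$}.
We construct an admissible $P$ with two properties.
\begin{enumerate}
\item[(a)] The form $\Gamma_P$ on $\mathcal R\times\mathcal H$ has rank $\min(k,8)$.
\item[(b)] If $k<8$, some $r\in\mathcal R$ satisfies $\Gamma_P(r,\cdot)=0$ and $r^\pm(t_i)>0$ for all $i$.
\end{enumerate}
Set
\[
(n_+,n_-)=\begin{cases}(5,3)&\text{if }N\ge11,\\ (4,2)&\text{if }a=b=5,\\ (2,2)&\text{if }a=4\text{ and }N\le10,\end{cases}\qquad n_0=n_++n_- .
\]
These cases are exhaustive. In each of them, $4\le n_0\le N-3$, $n_-<a$ and $n_+<b$. Choose distinct reals $t_1,\dots,t_{n_0}$, and split their indices into sets $I_\pm$ of sizes $n_\pm$. For a pair $\phi=(\phi^+,\phi^-)$ of polynomials, let $e(\phi)\in\R^{n_0}$ have coordinates $\phi^\pm(t_i)$ for $i\in I_\pm$.

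We have $e(\mathcal R)=\R^{n_0}$. Indeed, first choose $r^+\in\R_4[t]$ with prescribed values on $I_+$. Then choose $r^++r^-\in\R_2[t]$ to obtain prescribed values of $r^-$ on $I_-$.

Suppose $k\ge8$. Then $n_0=8$ and $e(\mathcal H)=\R^8$. For $a=4$, this holds because $h^+=h^-$ is an arbitrary element of $\R_{k-1}[t]$. For $a\ge5$, we have $N\ge12$, and the argument for $\mathcal R$ applies with $h^+-h^-$ in place of $r^++r^-$. In this case put $\omega_i=1$ for all $i\le n_0$.

Suppose $k<8$. Then $e$ is injective on $\mathcal H$, and remains so after any one coordinate is deleted:
\begin{itemize}
\item If $a=4$, then $h^+=h^-$ has degree at most $k-1$, and $n_0-1\ge k$.
\item If $a=5$, then $(n_+,n_-)=(N-6,N-8)$. Vanishing at $N-7$ points forces $h^+=0$. Then $\deg h^-\le N-10$, and vanishing at $N-9$ points forces $h^-=0$.
\end{itemize}
So $e(\mathcal H)$ contains no coordinate vector, and its orthogonal complement lies in no coordinate hyperplane. Choose $\omega\perp e(\mathcal H)$ with all $\omega_i\ne0$.

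In both cases, the form $\Gamma_*(r,h)=\sum_{i\le n_0}\omega_i\,e(r)_i\,e(h)_i$ has the largest possible rank $\min(k,8)$. If $k<8$, it also satisfies $\Gamma_*((1,1),\cdot)=0$. Every form close to $\Gamma_*$ has the same rank and, if $k<8$, a left null vector close to $(1,1)$. It therefore suffices to fix the remaining zeros $t_i$ and to approximate $\Gamma_*$ by multiples of $\Gamma_P$.

Read in the order of the $t_i$, the $\omega_i$ change sign at most $n_0-1\le N-4$ times. So there is a polynomial $q$ of degree $N-4$, with simple real zeros, such that $\omega_iq(t_i)>0$ for $i\le n_0$. Take $N-n_0\le N-4$ of its zeros as $t_{n_0+1},\dots,t_N$. This fixes $D$.

Put $c_i=q(t_i)/\{\omega_iD'(t_i)^2\}>0$ for $i\le n_0$. For small $\eta>0$, set
\[
\mu_i=\eta c_i\quad(i\in I_+),\qquad \mu_i=1-\eta c_i\quad(i\in I_-).
\]
Give the other $\mu_i$ the common value for which $\sum_i\mu_i=a$. As $\eta\to0$, this value tends to $(a-n_-)/(N-n_0)\in(0,1)$. By Appendix B, there is an admissible $P_\eta$ with these data. Let
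\[
P_{\eta,\tau}=P_\eta+\tfrac\tau2(x-y)^2E_2q .
\]
This has the same $t_i$ and $\mu_i$ as $P_\eta$. On the diagonal, its second derivatives in $x$ and in $y$ both exceed those of $P_\eta$ by $\tau q$. Therefore
\[
\lim_{\tau\to\infty}\frac\eta\tau\,\Gamma_{P_{\eta,\tau}}(r,h)=\sum_{i\le n_0}\omega_i\,\eta c_i\left\{\frac{(r^+h^+)(t_i)}{\mu_i}+\frac{(r^-h^-)(t_i)}{1-\mu_i}\right\},
\]
and the right side tends to $\Gamma_*(r,h)$ as $\eta\to0$. Taking $\eta$ small and then $\tau$ large gives (a) and (b).

\medskip\noindent\underline{Step 5: conclusion}.
If $a\ge4$, take $P$ from Step 4, together with $r$ when $k<8$. If $a\le3$, take any admissible $P$ and $r=(1,1)$.

Apply $M_\eps$ to a basis of a fixed complement of $\ker J_0$, and apply $\eps^{-1}M_\eps$ to a continuous basis of $\ker J_\eps$. For small $\eps>0$, the resulting $mp$ vectors span $\im M_\eps$. By (\ref{M}), they converge to vectors spanning $Z_0=\im J_0+K(\ker J_0)$. Since the forms $\lambda_r$ annihilate $\im J_0$, property (a) gives
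\[
\dim Z_0\ge mp-k+\min(k,8)=\min(mp,4N).
\]
So $M_\eps$ has at least this rank for small $\eps>0$. By Lemma~\ref{lem:dim}, the rank cannot be larger.

Now let $k<8$. The $mp$ limit vectors are then independent, so the annihilator of $\im M_\eps$ converges to that of $Z_0$. The latter contains $\lambda_r$. Choose $\lambda^\eps\to\lambda_r$ annihilating $\im M_\eps$, and put $\ell_\eps=\eps\,\lambda^\eps\circ\Pi_\eps$. Then $\ell_\eps(\cA_\eps(PU))=0$ for all $U\in\cP$.

By Step 1 and (\ref{pi}), the quadratic forms $g\mapsto\ell_\eps\big(\cA_\eps((\iota_\eps g)^2)\big)$ converge to
\[
g\mapsto\sum_{i=1}^N\frac1{D'(t_i)^2}\int_0^\infty\left\{\frac{r^+(t_i)}{\mu_i}\,g(t_i,s)^2+\frac{r^-(t_i)}{1-\mu_i}\,g(t_i,-s)^2\right\}e^{-s}ds .
\]
All the weights are positive. The kernel of the limit therefore consists of those $g$ with $g(t_i,\cdot)=0$ for all $i$. By the degree bounds defining $\mathcal G$, it equals $\R D$. Hence, for small $\eps>0$, the form $\ell_\eps(\cA_\eps(U\tilde U))$ has rank at least $mp-1$. Its kernel contains $P$, so it equals $\R P$. \qed

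\subsection*{Appendix D. Proof of Theorem \ref{thm:id}}

\noindent\underline{The Fisher information}.
Let $\theta$ be regular, and put $d_*=2N+2d-2$. For both values of $\delta$, $e^{3t}f_\theta(t,\delta)$ is a polynomial in $t$ of degree exactly $d_*$, positive on $[0,\infty)$. Its coefficients are polynomial in $\xi$, and its degree never exceeds $d_*$. Uniformly near $\xi$, it thus lies between two positive multiples of $(1+t)^{d_*}$. Consequently,
\begin{equation}\label{bdd}
\text{the derivatives of $\log f$ in $\xi$, of each order $\ge1$, are bounded in $(t,\delta)$, uniformly near $\xi$.}
\end{equation}
A score vanishes almost surely only if $(RA,RS)$ has zero derivative. By Lemma~\ref{lem:shock}, the information for $\xi$ is therefore positive definite. So the rank of $I(\theta)$ is that of the map $\theta\mapsto\xi$.

The minors of $d\Psi$ are polynomials in $P$. By Proposition~\ref{prop:rank}, $\Psi$ has generic rank $\min(mp,4N)$ on $\cP$. The radial direction changes $S(0)=\|V\|^2$, while directions tangent to the sphere do not. The rank on $\cS^{mp-1}$ is thus one less, and $I(\theta)$ has rank $\nu$. By Lemma~\ref{lem:shock}, it remains to study the fibers of $\Psi$.

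\medskip\noindent\underline{Proof of (i)}.
For $P\in\cP$, consider the linear system
\begin{equation}\label{sys}
\cA(\tilde PU)=\cA(P\cdot XU)\quad\text{for all }U\in\cP,
\end{equation}
in the unknowns $\tilde P\in\cP$ and $X\in\operatorname{End}(\cP)$. It always has the solution $(P,\mathrm{id})$. Let $\mathcal U$ be the set of $P$ for which all solutions are multiples of this one. Its complement is defined by the vanishing of minors, and $d\Psi$ is injective on $\mathcal U$.

The polynomial $P$ of Proposition~\ref{prop:rank} lies in $\mathcal U$. Indeed, applying $\ell$ to (\ref{sys}) gives $\tilde P=cP$, and injectivity of $d\Psi$ then gives $X=c\,\mathrm{id}$. Hence a generic $P$ lies in $\mathcal U$.

Suppose that the set of $P$ whose fiber contains some $\tilde P\ne\pm P$ has nonempty interior. By semialgebraic selection, there is a $C^1$ map $\sigma$ on a nonempty open subset of $\mathcal U$ such that $\Psi(\sigma(P))=\Psi(P)$ and $\sigma(P)\ne\pm P$. Differentiation gives
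\[
\cA(\sigma(P)\cdot d\sigma_PU)=\cA(PU)\quad\text{for all }U\in\cP.
\]
The right side is injective in $U$, so $d\sigma_P$ is invertible. Then $(\sigma(P),d\sigma_P^{-1})$ solves (\ref{sys}), and so $\sigma(P)=cP$. Since $\Psi(P)\ne0$, we get $c^2=1$, a contradiction.

\medskip\noindent\underline{Proof of (ii) and (iii)}.
If $\kappa\ge0$, the map $\Psi:\cS^{mp-1}\to\cE$ is a submersion at generic points, and it is open near such points. Its critical values form a null set by Sard's theorem, so their preimage has empty interior. For generic $P$, the value $\Psi(P)$ is therefore regular. Its fiber is a compact manifold of dimension $mp-4N=\kappa$.

If $\kappa=0$, then $\Psi$ induces a smooth map from the projective space $\cS^{mp-1}/\{\pm1\}$ to $\cE$, and the two have equal dimension. For a smooth map from a compact boundaryless manifold to a connected manifold of the same dimension, the parity of the number of preimages is the same for all regular values (\cite[Section~4]{Mil}). The image is compact and $\cE$ is not, so some value has no preimage. The parity is thus even.

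\medskip\noindent\underline{Proof of (iv)}.
Write $G_P$ for the polynomial $G$ associated with $P$. Let $\mathcal X$ be the semialgebraic set of $P$ such that $G_{\tilde P}(\cdot,0)=G_P(\cdot,0)$ whenever $\Psi(\tilde P)=\Psi(P)$. Suppose that $\mathcal X$ has nonempty interior. By (ii) and (iii), some interior point $P$ has $\tilde P\ne\pm P$ in its fiber.

The translations $(x,y,t)\mapsto(x+c,y+c,t+c)$ preserve $\cP$ and commute with $\Psi$ and with $P\mapsto G_P$. For small $c$, the translate of $P$ remains in $\mathcal X$. Hence $G_{\tilde P}(x+c,c)=G_P(x+c,c)$ for all $x$ and all small $c$. This forces $G_{\tilde P}=G_P$, so $\tilde P^2=P^2$, a contradiction.

For generic $P$, the fiber thus contains $\tilde P$ such that $G_{\tilde P}(t,0)-G_P(t,0)$ is a nonzero polynomial. Since $\Fb_T(t)=e^{-2t}R(t)G(t,0)$ and $R>0$, the claim for $\Fb_T$ follows. The proof for $\Fb_C$ uses $G(0,t)$. \qed

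\subsection*{Appendix E. Proof of Theorem \ref{thm:as}}

The likelihood is $\exp(-3\sum_iY_i)$ times a polynomial in $\theta$ and the data. A Borel maximizer exists by compactness and semialgebraic selection.

\medskip\noindent\underline{Consistency}.
We follow Wald's argument (\cite{Wal}). The densities $f_{\tilde\theta}$ are uniformly bounded and continuous in $\tilde\theta$. By Appendix D, $|\log f_\theta(t,\delta)|$ is at most a constant times $1+t$, so it is integrable. If $\tilde\theta\notin\cI(\theta)$, then $\mathbb E\log f_{\tilde\theta}<\mathbb E\log f_\theta$. By monotone convergence, $\tilde\theta$ has a neighborhood $O$ with $\mathbb E\sup_{\theta'\in O}\log f_{\theta'}<\mathbb E\log f_\theta$.

Finitely many such sets cover the complement of any open neighborhood of $\cI(\theta)$. The strong law of large numbers gives $\operatorname{dist}(\hat\theta_n,\cI(\theta))\to0$ almost surely. By Lemma~\ref{lem:shock}, after a change of sign of $\hat W_n$ if needed, $\hat\xi_n=(\Psi(\hat P_n),\hat W_n)\to\xi$ almost surely.

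\medskip\noindent\underline{Local expansion}.
Near $\xi$, the set $\Psi(\cS^{mp-1})\times\cS^{d-1}$ is a smooth manifold of dimension $\nu$. For $\kappa\ge0$, this holds because $\Psi$ is a submersion at $P$. For $\kappa<0$, $\Psi$ embeds a neighborhood of $P$. By compactness and Theorem~\ref{thm:id}(i), every value close to $\Psi(P)$ comes from this neighborhood, up to sign.

Take a chart $\psi\in\R^\nu$ of this manifold, centered at $\xi$. Let $s(Y,\delta)$ and $I_0$ be the score and the information at $\psi=0$, and put $\Delta_n=n^{-1/2}\sum_is(Y_i,\delta_i)$. By Appendix D, $I_0$ is positive definite. Almost surely, $\hat\psi_n$ is eventually an interior maximizer and tends to $0$. By (\ref{bdd}), Taylor expansions of the score and of the log-likelihood give
\begin{equation}\label{lin}
\sqrt n\,\hat\psi_n=I_0^{-1}\Delta_n+o_{\mathbb P}(1),\qquad
2n\{\mathcal L_n(\hat\theta_n)-\mathcal L_n(\theta)\}=\Delta_n^\top I_0^{-1}\Delta_n+o_{\mathbb P}(1).
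\end{equation}
Since $\Delta_n$ converges in law to $\mathcal N(0,I_0)$, part (i) follows. The bound (\ref{bdd}) also gives differentiability in quadratic mean. By (\ref{lin}), every $C^1$ function of $\psi$ is thus estimated efficiently by substituting $\hat\psi_n$, with a centered Gaussian limit.

\medskip\noindent\underline{Proof of (ii)}.
For $\kappa<0$, $\psi$ is also a chart of $\Theta$ at $\theta$, which gives the statements on $\hat\theta_n$. Moreover,
\[
\Fb_{T,C}(t,s;\theta)=e^{-t-s-\max(t,s)}G(t,s)R(\max(t,s))
\]
is a polynomial in $\theta$ whose coefficients are bounded functions of $(t,s)$. The delta method therefore applies in $\ell^\infty([0,\infty)^2)$.

\medskip\noindent\underline{Proof of (iii)}.
For $\phi\in\Psi(\cS^{mp-1})$, let $v_t(\phi)\in\R^2$ consist of the minimum and the maximum of $G_{\tilde P}(t,0)$ over the compact fiber $\Psi^{-1}(\phi)$. The map $v_t$ is semialgebraic, so it is $C^1$ outside a nowhere dense semialgebraic subset of $\cE$. As $\Psi$ is generically a submersion, $v_t$ is $C^1$ near $\Psi(P)$ for generic $P$.

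Regularity is an open condition on $\xi$, so $\hat\theta_n$ is eventually regular. At regular parameters, Lemma~\ref{lem:shock} gives $\beta_t=e^{-2t}R(t)\,v_t(\Psi(P))$. This is a $C^1$ function of $\psi$ near $0$, and (\ref{lin}) concludes the proof. The case of $\Fb_C$ is identical. \qed

\subsection*{Appendix F. Proof of Proposition \ref{prop:plug}}

Each summand of $\widetilde{\mathcal L}_n$ depends on $V$ only through $A\in\R_{2N}[t]$. The hypothesis is equivalent to $mp-1>2N+1$. So the differential of $V\mapsto A$ has a nonzero kernel at every point of $\cS^{mp-1}$. All scores vanish on this kernel, which proves the first claim.

Near a generic $V$, the map $V\mapsto A$ has constant rank. Hence there is a small chart $(-2,2)^{mp-1}$, centered at $V$ and away from $-V$, in which $A$ does not depend on the last coordinate. Take a maximizer. If its first component lies in this chart up to sign, change the sign if needed and set the last coordinate to $1$; the result is still a maximizer. In either case, we obtain a maximizer whose first component avoids fixed neighborhoods of $V$ and $-V$. \qed

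\end{document}
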